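\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Forward CARA utilities under relative performance concerns:\\ a folk theorem for finitely many managers and\\ a uniqueness theorem for the mean-field game}
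\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the portfolio game of dos Reis and Platonov when the managers' forward CARA utilities are It\^o processes. Coefficients are constant, every stock carries idiosyncratic noise, and the competition weights are positive and not all equal to one. We determine, up to its boundary, the set of long-run rates of the forward Nash equilibria whose utilities stay within constant factors of a deterministic exponential utility. It is an explicit convex set with non-empty interior. Outside one explicit exceptional case, any bounded strategy profile can be followed for any finite time, with probability close to one, in an equilibrium whose utilities approach those of the constant equilibrium uniformly and exponentially fast. Outside the same case, vanishing terminal endowments produce the whole convex set as long-horizon payoffs of the classical game. For three or more managers and almost all parameters there are also equilibria that are periodic in time and log-prices. In the mean-field game with bounded, subcritical types, the constant equilibrium is the only one with bounded volatility and the above exponential convergence.
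\end{abstract}

\noindent\textbf{Keywords:} Forward utility, Mean-Field Games, performance concerns, folk theorem, ergodic BSDE systems.

\section{Introduction}

This work asks whether the long-run preferences of competing fund managers determine how they invest. For specialized managers with CARA preferences, the finite-player game and the mean-field game (MFG) give opposite answers.

Portfolio games under relative performance concerns were studied for classical utilities in \cite{ET,FdR}. Lacker and Zariphopoulou \cite{LZ} treated \emph{asset specialization}, where each manager trades her own stock, and found the unique constant equilibrium of the $n$-player game and of its mean-field limit. Fu, Su and Zhou \cite{FSZ} describe the equilibria of a related model with random coefficients by a quadratic system of BSDEs, which they solve under smallness conditions. For general bounded terminal data, quadratic systems arising from games may have no solution \cite{FdR} or many \cite{Wang}.

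\emph{Forward utilities} \cite{MZ,Zit} remove the terminal horizon. Dos Reis and Platonov \cite{dRP} formulated the model of \cite{LZ} in these terms and solved both games for CARA utilities of zero volatility and constant strategies. They list It\^o dynamics, stochastic strategies and ergodic problems among their open questions. Zero-volatility criteria are developed further in \cite{AGZ,dRP2,Zar}. Broux-Quemerais, Matoussi and Zhou \cite{BMZ} allow a non-zero volatility and express the equilibrium in terms of it.

If the volatility is unrestricted, non-uniqueness is immediate, because a change of volatility can change preferences without bound as time passes. The meaningful question concerns utilities that stay comparable to a deterministic one, $-e^{-x/\delta_i+\lambda_i t}$. For a single investor the \emph{rate} $\lambda_i$ is then unique. It is the ergodic constant of the problem, as in \cite{LiZ}. If the ratio of the two utilities tends uniformly to one, her strategy is unique too. Both statements remain true when all managers trade one common stock (Example \ref{ex:single}).

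\smallskip
\textbf{Results.} Assume that every stock has idiosyncratic noise and that the competition weights are positive and not all equal to one.
\begin{itemize}
\item Theorem \ref{th:rates} identifies the set of equilibrium rates, up to its boundary, with an explicit convex set $K\subset\bR^n$ with non-empty interior.
\item Theorem \ref{th:dichotomy} concerns equilibria of bounded volatility whose utilities approach those of \cite{dRP} uniformly and exponentially fast. If specialization costs some manager nothing, only the constant equilibrium has this property. In every other case such equilibria can follow any bounded profile for any finite time with probability close to one, and all managers can attain strictly higher rates than in \cite{dRP}.
\item Theorem \ref{th:periodic} shows that multiplicity does not need path dependence. For $n\geqs3$ and almost all parameters there are periodic Markovian equilibria arbitrarily close to the constant one.
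\item Theorem \ref{th:classical} treats the classical game of \cite{LZ} when specialization is costly to all. That game has one equilibrium in bounded strategies. Yet endowments that are exponentially small in the horizon $T$ change the equilibrium certainty equivalents by an amount of order $T$. For subexponentially small endowments the limit set of payoffs is exactly $K$.
\item Theorem \ref{th:mfg} shows that the multiplicity of Theorem \ref{th:dichotomy} is absent from the MFG with common noise and heterogeneous, bounded, subcritical types. For identical managers without common noise it also gives a gap between the best finite-player rate and the best mean-field rate that does not depend on $n$.
\end{itemize}
No smallness condition is used. All equilibria are open-loop, so nobody reacts to a deviation. This separates the results from the $\varepsilon$-equilibria of Radner \cite{Rad} and the multiple mean-field limits of \cite{CR}, which rest on punishments. They also contrast with the turnpike estimates for displacement monotone games in \cite{CZ}.

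Several tools are borrowed. The equilibrium system comes from the martingale optimality principle \cite{HIM} and is of the type derived in \cite{FSZ}. Bounding payoffs direction by direction, and moving continuation values along tangent hyperplanes, are ideas from repeated games \cite{FL,FLM,San,BF}. Tangential volatility also appears in \cite{ST}. The periodic equilibria come from a Hopf bifurcation \cite{CrR} and a forced crossing of eigenvalues in the spirit of \cite{FRS}. The spectral computation for the MFG is of Penrose type \cite{Pen}.

\smallskip
\textbf{Organization of the paper.} Section \ref{sec:market} sets up the market and the equilibrium system. Section \ref{sec:nash} treats the finite-player game and Section \ref{sec:mfg} the mean-field game. Section \ref{sec:outlook} lists open questions. The appendix contains an algebraic lemma.

\section{Asset specialization and forward CARA utilities with volatility}
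\label{sec:market}

\textbf{The market.} Let $n\geqs2$ and $d=n+1$. Let $\bW=(B,W^1,\dots,W^n)$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and write $\bE_t=\bE[\,\cdot\,|\cF_t]$. Manager $i$ trades a riskless asset and the stock
\[
\frac{dS^i_t}{S^i_t}=\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t=\sqrt{\nu_i^2+\sigma_i^2}\,\big(s_i\,dt+e_i\cdot d\bW_t\big).
\]
The second equality defines the Sharpe ratio $s_i$ and the unit vector $e_i\in\bR^d$. She has risk tolerance $\delta_i$ and competition weight $\theta_i$. Except in Example \ref{ex:single}, the following is in force throughout Sections \ref{sec:market} and \ref{sec:nash}.

\begin{assumption}\label{ass:n}
For every $i$ we have $\mu_i,\nu_i,\delta_i>0$, $\sigma_i\geqs0$ and $\theta_i\in(0,1]$. At least one $\theta_i$ is less than one.
\end{assumption}

The vectors $e_1,\dots,e_n$ are then linearly independent, and $e_i\cdot e_j\geqs0$. Let $\eta$ be the vector in their span with $\eta\cdot e_j=s_j$ for all $j$. Thus $|\eta|$ is the best Sharpe ratio available to an investor who can trade all the stocks. For $h\in\bR^d$, let $\bQ^h$ be the measure, defined on each $\cF_T$, under which $\bW_t+ht$ is a Brownian motion.

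\smallskip
\textbf{Agents' wealth and interaction.} We describe a strategy by $p^i=\pi^i\sqrt{\nu_i^2+\sigma_i^2}$, where $\pi^i$ is the amount held in the stock. Discounted wealth solves
\[
dX^i_t=p^i_t\,(s_i\,dt+e_i\cdot d\bW_t),\qquad X^i_0\in\bR .
\]
The admissible set $\cA$ consists of the progressively measurable processes with $\bE\int_0^T|p^i_t|^2dt<\infty$ for all $T$. The relative performance of manager $i$ is
\[
\widehat X^i=X^i-\frac{\theta_i}{n-1}\sum_{j\neq i}X^j=:\sum_jL_{ij}X^j .
\]
The matrix $I-L$ is non-negative and irreducible, with row sums $\theta_i$. Its spectral radius is therefore less than one, and $L^{-1}$ has strictly positive entries. By comparison, $M:=(L_{ij}\,e_i\cdot e_j)_{ij}$ is invertible and $M^{-1}\geqs I$ entrywise.

\subsection{Forward Nash equilibria}

We consider CARA random fields that start from the exponential utility:
\begin{equation}\label{eq:U}
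U^i(x,t)=-\exp\Big\{-\frac{x-Y^i_t}{\delta_i}\Big\},\qquad dY^i_t=g^i_t\,dt+V^i_t\cdot d\bW_t,\qquad Y^i_0=0 .
\end{equation}
We call $V=(V^1,\dots,V^n)\in(\bR^d)^n$ the volatility. The case $V=0$ is the one solved in \cite{dRP}, and the definition of equilibrium is the one given there.

\begin{definition}[Forward Nash equilibrium]
Fields \eqref{eq:U} and a profile $p\in\cA^n$ form a \emph{forward Nash equilibrium} if the following holds for each $i$. The process $U^i(\widehat X^i_t,t)$ is a local martingale, and it is a local supermartingale when $p^i$ alone is replaced by any element of $\cA$. The equilibrium is \emph{regular} if $V$ is bounded.
\end{definition}

For each $V\in(\bR^d)^n$ there is exactly one pair $(p,b)\in\bR^n\times(\bR^d)^n$ with
\begin{equation}\label{eq:pb}
V^i=\sum_jL_{ij}\,p_j\,e_j-\delta_i b_i,\qquad b_i\cdot e_i=s_i,\qquad i=1,\dots,n .
\end{equation}
Indeed, scalar multiplication by $e_i$ gives $Mp=(\delta_is_i+e_i\cdot V^i)_i$. The maps $V\mapsto p(V)$ and $V\mapsto b(V)$ are affine. Conversely, any $p$ and any $b$ with $b_i\cdot e_i=s_i$ define a volatility through \eqref{eq:pb}. The vector $b_i$ is the market price of risk implied by the marginal utility of manager $i$. Set
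\begin{equation}\label{eq:f}
f_i(V)=\sum_jL_{ij}\,s_j\,p_j(V)-\frac{\delta_i}{2}\,|b_i(V)|^2 .
\end{equation}

\begin{proposition}[Simultaneous best responses]\label{pr:system}
Fields \eqref{eq:U} and a profile $p\in\cA^n$ form a forward Nash equilibrium if and only if $p_t=p(V_t)$ almost everywhere and
\begin{equation}\label{eq:Y}
dY^i_t=f_i(V_t)\,dt+V^i_t\cdot d\bW_t,\qquad i=1,\dots,n .
\end{equation}
In particular, regular equilibria have bounded strategies.
\end{proposition}

\begin{proof}
By It\^o's formula, the drift of $U^i(\widehat X^i_t,t)$ is $|U^i|/\delta_i$ times
\[
\sum_jL_{ij}s_jp^j-g^i-\frac1{2\delta_i}\Big|\sum_jL_{ij}p^je_j-V^i\Big|^2 .
\]
This is strictly concave in $p^i$. Equilibrium holds exactly when it is zero and maximal at $p^i_t$ almost everywhere. For the necessity of maximality, add rational constants to $p^i$. The first order condition is $e_i\cdot(\sum_jL_{ij}p^je_j-V^i)=\delta_is_i$, which is \eqref{eq:pb}. The drift then vanishes exactly when $g^i=f_i(V)$.
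\end{proof}

The choice $V=0$ gives the \emph{constant equilibrium} of \cite{dRP}. We denote its data by
\[
p^0=p(0),\qquad b^0=b(0),\qquad \lambda^0_i=f_i(0)/\delta_i .
\]
Its utilities are $-e^{-x/\delta_i+\lambda^0_it}$, and every $p^0_j$ is positive. For $\lambda\in\bR^n$ we write $\delta\lambda=(\delta_i\lambda_i)_i$.

\begin{definition}[Long-run behaviour]\label{def:rate}
An equilibrium has \emph{rate} $\lambda\in\bR^n$ if $|Y_t-\delta\lambda t|\leqs C$ for all $t$, a.s., for some constant $C$. It is \emph{asymptotic to the constant equilibrium} if $|Y_t-\delta\lambda^0t|\leqs Ce^{-\kappa t}$ for all $t$, a.s., for some constants $C,\kappa>0$.
\end{definition}

The first condition says that the ratio of $U^i(x,t)$ to $-e^{-x/\delta_i+\lambda_it}$ is bounded above and away from zero. The second says that, for $\lambda=\lambda^0$, this ratio tends to one exponentially fast, uniformly in $x$ and $\omega$.

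We shall use one identity repeatedly. For $\ell\in\bR^n$ write $\ell V=\sum_i\ell_iV^i\in\bR^d$. By \eqref{eq:pb} and \eqref{eq:f}, for every $h\in\bR^d$,
\begin{equation}\label{eq:key}
\ell\cdot f(V)-h\cdot\ell V=\sum_j(L^\top\ell)_j\,(s_j-h\cdot e_j)\,p_j+\frac12\sum_i\ell_i\delta_i\big(|h|^2-|b_i-h|^2\big).
\end{equation}
Let $\ell$ be the $i$-th coordinate vector. The choices $h=\eta$ and $h=b^0_i$ give
\begin{align}
f_i(V)&=\eta\cdot V^i+\frac{\delta_i}2\big(|\eta|^2-|b_i-\eta|^2\big),\label{eq:eta}\\
f_i(V)-f_i(0)&=b^0_i\cdot V^i+\sum_jL_{ij}\,(s_j-b_i^0\cdot e_j)(p_j-p^0_j)-\frac{\delta_i}2|b_i-b^0_i|^2.\label{eq:expansion}
\end{align}

\begin{example}[No performance concerns, or a single stock]\label{ex:single}
Suppose that all $\theta_i$ vanish, or that all managers trade the same stock and $L$ is invertible. Proposition \ref{pr:system} and \eqref{eq:expansion} still hold. The sum in \eqref{eq:expansion} is now zero, and $-\delta_i(b_i-b^0_i)$ is the component of $V^i$ orthogonal to $e_i$. In a regular equilibrium the drift of $Y^i_t-\delta_i\lambda^0_it$ is thus at most a constant times $|V^i_t|$ in absolute value. By Girsanov's theorem this process is a martingale under a locally equivalent measure. Hence $\lambda^0$ is the only possible rate, and no other regular equilibrium is asymptotic to the constant one.
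\end{example}

Under Assumption \ref{ass:n} the sum in \eqref{eq:expansion} does not vanish in general. When manager $j$ hedges a fluctuation of her own utility, she changes the benchmark of manager $i$. Manager $i$ cannot trade stock $j$, so she feels this change at first order.

\section{The finite-player game}
\label{sec:nash}

\subsection{The set of equilibrium rates}

Call $(\ell,h)\in\bR^n\times\bR^d$ \emph{compatible} if
\[
(L^\top\ell)_j\,(s_j-h\cdot e_j)=0\qquad\text{for all }j .
\]
This means that $h$ prices every stock that appears in the weighted sum $\ell\cdot\widehat X$. Put $\Phi_i(h)=\frac12\big(|h|^2-(s_i-h\cdot e_i)^2\big)$ and
\begin{equation}\label{eq:K}
K=\Big\{\lambda\in\bR^n:\ \sum_i\ell_i\delta_i\lambda_i\leqs\sum_i\ell_i\delta_i\Phi_i(h)\ \text{ for all compatible }(\ell,h)\text{ with }\ell\in[0,\infty)^n\Big\}.
\end{equation}
Since $|b_i-h|\geqs|s_i-h\cdot e_i|$, identity \eqref{eq:key} gives, for every such pair,
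\begin{equation}\label{eq:ineq}
\ell\cdot f(V)\leqs h\cdot\ell V+\sum_i\ell_i\delta_i\Phi_i(h)\qquad\text{for all }V .
\end{equation}
Taking $V=0$ shows that $\lambda^0\in K$. The set $K$ is closed, convex and stable under decreasing the coordinates. It is therefore the closure of its interior.

\begin{theorem}[Folk theorem]\label{th:rates}
Let Assumption \ref{ass:n} hold. If a forward Nash equilibrium has rate $\lambda$, then $\lambda\in K$. Conversely, every interior point of $K$ is the rate of a regular forward Nash equilibrium.
\end{theorem}

\begin{example}[Identical managers without common noise]\label{ex:sym}
Let $\sigma_i=0$ and $(s_i,\delta_i,\theta_i)=(s,\delta,\theta)$ with $0<\theta<1$. Put $\vartheta=\theta/(n-1)$. The constant equilibrium has
\[
\lambda^0_i=\frac{s^2}2\Big(1-2\theta-\frac{\theta^2}{n-1}\Big).
\]
To compute the diagonal of $K$, normalize $\sum_i\ell_i=1$ and let $h_j=h\cdot e_j$. The best choice of the $B$-coordinate of $h$ is zero, and then $2\sum_i\ell_i\Phi_i(h)=\sum_j\big(h_j^2-\ell_j(s-h_j)^2\big)$. If $(L^\top\ell)_j\neq0$, the $j$-th term equals $s^2$. Otherwise $\ell_j=\vartheta/(1+\vartheta)$ and $h_j$ is free, and the minimum of the term is $-\vartheta s^2$. The second case occurs for at most $n-1$ indices, with equality when $\ell$ is proportional to a row of $L^{-1}$. Hence, for every $n$,
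\[
(\lambda,\dots,\lambda)\in K\iff\lambda\leqs\frac{s^2}2\,(1-\theta),
\]
and strict inequality gives an interior point. For $\theta>1/2$ the constant equilibrium has a negative rate, while other equilibria give everybody a positive rate.
\end{example}

The construction rests on the following lemma.

\begin{lemma}\label{le:point}
Let $\lambda$ be an interior point of $K$ and let $\ell\in\bR^n\setminus\{0\}$. Then there is $V$ with $\ell V=0$ and $\ell\cdot(f(V)-\delta\lambda)>0$.
\end{lemma}

\begin{proof}
Put $w_i=\ell_i\delta_i$ and $E=\spn\{e_j:(L^\top\ell)_j\neq0\}$. Since $L$ is invertible, $E\neq\{0\}$. The affine space
\[
\mathcal B=\Big\{b:\ b_i\cdot e_i=s_i\text{ for all }i,\quad\sum_iw_ib_i\in E\Big\}
\]
contains $b^0$, by \eqref{eq:pb} with $V=0$. For $b\in\mathcal B$ choose $p$ with $\sum_j(L^\top\ell)_jp_je_j=\sum_iw_ib_i$. The corresponding volatility satisfies $\ell V=0$, and \eqref{eq:key} with $h=\eta$ gives
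\[
\ell\cdot f(V)=J(b):=\frac12\sum_iw_i\big(|\eta|^2-|b_i-\eta|^2\big).
\]

\emph{Case 1: $\ell\in[0,\infty)^n$.} The quadratic function $J$ is bounded above, so it has a maximizer $b$ on $\mathcal B$. The constraints are affine. There is therefore a Lagrange multiplier $u\in E^\perp$ such that $w_i(\eta+u-b_i)$ is parallel to $e_i$ for every $i$. Put $h=\eta+u$. Then $(\ell,h)$ is compatible, and $|b_i-h|=|s_i-h\cdot e_i|$ whenever $w_i>0$. So \eqref{eq:ineq} is an equality, and $\ell\cdot f(V)=\sum_iw_i\Phi_i(h)$. This exceeds $\sum_iw_i\lambda_i$ because $\lambda$ is an interior point.

\emph{Case 2: some $\ell_i$ is negative and $\dim E\geqs2$.} Choose $a\in E\setminus\{0\}$ orthogonal to $e_i$. Replacing $b_i^0$ by $b^0_i+ra$ keeps us in $\mathcal B$, and $J\to+\infty$ as $r\to\infty$.

\emph{Case 3: some $\ell_i$ is negative and $\dim E=1$.} Now $L^\top\ell$ has one non-zero entry, so $\ell$ is a multiple of a row of $L^{-1}$. All the $w_j$ are therefore negative. Since $d\geqs3$, there is $a\neq0$ orthogonal to $e_1$ and $e_2$. Replace $b^0_1$ by $b^0_1+ra/w_1$ and $b^0_2$ by $b^0_2-ra/w_2$. Again we stay in $\mathcal B$ and $J\to+\infty$.
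\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rates}]
\emph{Step 1. Necessity.} Let $Y$ be any bounded solution of \eqref{eq:Y} on $[0,T]$, and let $(\ell,h)$ be as in \eqref{eq:K}. By \eqref{eq:ineq},
\[
\int_0^t\ell V_r\cdot(d\bW_r+h\,dr)\geqs\ell\cdot(Y_t-Y_0)-t\sum_i\ell_i\delta_i\Phi_i(h).
\]
The left side is a $\bQ^h$-local martingale that is bounded below, so it is a supermartingale. Hence
\begin{equation}\label{eq:upper}
\ell\cdot\big(\bE^{\bQ^h}[Y_T]-Y_0\big)\leqs T\sum_i\ell_i\delta_i\Phi_i(h).
\end{equation}
For an equilibrium with rate $\lambda$, divide by $T$ and let $T\to\infty$. This gives $\lambda\in K$.

\emph{Step 2. A finite family of feedbacks.} Let $\lambda$ be an interior point. For $\ell\neq0$ let $\Pi_\ell$ be the orthogonal projection of $(\bR^d)^n$ onto $\{V:\ell V=0\}$. It depends smoothly on $\ell$. By Lemma \ref{le:point} and compactness of the unit sphere, there are volatilities $V_1,\dots,V_m$, constants $c,r>0$ and a Borel map $\ell\mapsto k(\ell)$ with
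\[
\ell'\cdot\big(f(\Pi_{\ell'}V_{k(\ell)})-\delta\lambda\big)\geqs2c\qquad\text{whenever }|\ell|=|\ell'|=1,\ |\ell-\ell'|\leqs r .
\]
Choose $R\geqs1$ with $\max_k|V_k|^2\leqs2cR$.

\emph{Step 3. The construction.} We define $y_t=Y_t-\delta\lambda t$ and $V_t$ together, starting from $y_0=0$, by alternating two regimes. In the first, $V=0$. It lasts until $|y|=R+1$. In the second, put $\ell_t=-y_t/|y_t|$ and
\[
V_t=\Pi_{\ell_t}V_{k(\ell_\tau)} .
\]
Here $\tau$ is the time at which the regime starts, and it is reset to the current time whenever $|\ell_t-\ell_\tau|=r$. The second regime lasts until $|y|=R$.

Between two switching times, $y$ is the strong solution of an SDE with smooth coefficients. Its drift and volatility are bounded uniformly, so it has a limit at any finite accumulation point of switching times. Between consecutive switching times it moves by at least a fixed distance. These times therefore do not accumulate.

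In the second regime $y_tV_t=0$, so $|y|$ has no martingale part. It\^o's formula gives
\[
\frac{d|y_t|}{dt}=-\ell_t\cdot\big(f(V_t)-\delta\lambda\big)+\frac{|V_t|^2}{2|y_t|}\leqs-c .
\]
Thus $|y_t|\leqs R+1$ for all $t$. By Proposition \ref{pr:system} we have built a regular equilibrium with rate $\lambda$.
\end{proof}

\subsection{Equilibria asymptotic to the constant one}

By \eqref{eq:eta}, $\lambda^0_i=\frac12(|\eta|^2-|b^0_i-\eta|^2)$. The number $\frac12|\eta|^2$ is the rate of a manager who may trade every stock. We say that \emph{specialization is costly to all} if
\begin{equation}\label{eq:costly}
\lambda^0_i<\tfrac12|\eta|^2\quad\text{for every }i,\qquad\text{equivalently,}\qquad b^0_i\neq\eta\quad\text{for every }i .
\end{equation}
In the basis $(e_j)$, the vector $b^0_i=\delta_i^{-1}\sum_jL_{ij}p^0_je_j$ has a negative coordinate at each $j\neq i$. So \eqref{eq:costly} holds as soon as $\eta$ has two non-negative coordinates in this basis. This covers all markets without common noise and all markets whose stocks share the same parameters.

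\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let Assumption \ref{ass:n} hold.
\begin{enumerate}[i)]
\item Suppose that \eqref{eq:costly} holds. There is $\kappa>0$, depending only on the parameters, with the following property. For every bounded progressively measurable profile $\tilde p$ and all $T_0,\varepsilon>0$, there are a regular forward Nash equilibrium and a constant $C$ such that
\[
\bP\big(p_t=\tilde p_t\text{ for all }t\leqs T_0\big)\geqs1-\varepsilon
\qquad\text{and}\qquad
|Y_t-\delta\lambda^0t|\leqs Ce^{-\kappa t}\ \text{ for all }t\text{, a.s.}
\]
Moreover, $\lambda^0$ is an interior point of $K$.
\item Suppose that \eqref{eq:costly} fails. Then every regular forward Nash equilibrium that is asymptotic to the constant equilibrium coincides with it.
\end{enumerate}
\end{theorem}

\begin{remark}
In case i), Theorem \ref{th:rates} gives equilibria in which every manager has a strictly higher rate than in the constant equilibrium.
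\end{remark}

Let $Df$ be the differential of $f$ at $0$, with adjoint $Df^*$. Since $f$ is quadratic, there is $C_0>0$ with
\begin{equation}\label{eq:C0}
|f(V)-f(0)-Df\,V|\leqs C_0|V|^2\qquad\text{for all }V .
\end{equation}
Define $G(y)=\Pi_y\,Df^*y$ for $y\in\bR^n\setminus\{0\}$, and $G(0)=0$. This map is homogeneous of degree one and smooth away from the origin, so it is Lipschitz.

\begin{lemma}[Stabilization]\label{le:stab}
Under \eqref{eq:costly}, the number $\kappa:=\frac12\min_{|y|=1}|G(y)|^2$ is positive. Put $V(y)=-G(y)/(1+2C_0|y|)$. The solution of
\[
dy^i_t=\big(f_i(V(y_t))-f_i(0)\big)dt+V^i(y_t)\cdot d\bW_t,
\]
started at a finite stopping time $\tau$, satisfies
\begin{equation}\label{eq:decay}
|y_t|\leqs|y_\tau|\,e^{2C_0|y_\tau|}\,e^{-\kappa(t-\tau)}\qquad\text{for all }t\geqs\tau\text{, a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $G(\ell)=0$ for some $\ell\neq0$. Then the linear form $V\mapsto\ell\cdot Df\,V$ vanishes on $\{\ell V=0\}$, so it equals $h\cdot\ell V$ for some $h\in\bR^d$. The right side of \eqref{eq:key} is therefore stationary at $(p^0,b^0)$. Varying $p$ shows that $(\ell,h)$ is compatible. Varying $b_i$ orthogonally to $e_i$ shows that
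\begin{equation}\label{eq:parallel}
h-b^0_i\in\bR e_i\qquad\text{whenever }\ell_i\neq0 .
\end{equation}
In particular $h\in\spn\{e_j\}$. If $\ell_i\neq0$, the coordinates of $h$ at all $e_j$ with $j\neq i$ are negative.

Suppose that $\ell$ has at least two non-zero entries. Then all coordinates of $h$ are negative, so $h\cdot e_j<0<s_j$ for all $j$. Compatibility gives $L^\top\ell=0$, which is impossible.

Suppose that $\ell_i$ is the only non-zero entry. Then no entry of $L^\top\ell$ vanishes, and compatibility gives $h=\eta$. Since $(\eta-b^0_i)\cdot e_i=0$, relation \eqref{eq:parallel} gives $b^0_i=\eta$. This contradicts \eqref{eq:costly}. Hence $\kappa>0$.

The map $V(\cdot)$ is bounded and Lipschitz, so the SDE has a unique strong solution. Since $yV(y)=0$, the process $|y|^2$ has no martingale part. Put $a=(1+2C_0|y|)^{-1}$. We have $y\cdot Df\,V(y)=-a|G(y)|^2$, so It\^o's formula and \eqref{eq:C0} give
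\[
\frac{d|y|^2}{dt}\leqs-2a|G(y)|^2+(1+2C_0|y|)\,a^2|G(y)|^2=-a|G(y)|^2\leqs-2\kappa a|y|^2 .
\]
Thus $\log|y|+2C_0|y|$ decreases at rate at least $\kappa$ while $y\neq0$. The origin is absorbing, and \eqref{eq:decay} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}]
Write $y_t=Y_t-\delta\lambda^0t$.

i) Start with the bounded volatility that corresponds to $(\tilde p_t,b^0)$ in \eqref{eq:pb}. Choose $R$ so that the resulting process satisfies $\sup_{t\leqs T_0}|y_t|<R$ with probability at least $1-\varepsilon$. Use this volatility up to $\tau=T_0\wedge\inf\{t:|y_t|\geqs R\}$, and use the feedback of Lemma \ref{le:stab} afterwards. Proposition \ref{pr:system} and \eqref{eq:decay} give the claim, with $C=Re^{2C_0R+\kappa T_0}$.

Now let $(\ell,h)$ be as in \eqref{eq:K} with $|\ell|=1$, and take $V=G(\ell)/(2C_0)$. By \eqref{eq:ineq} and \eqref{eq:C0},
\[
\sum_i\ell_i\delta_i\Phi_i(h)\geqs\ell\cdot f(V)\geqs\ell\cdot f(0)+\frac{|G(\ell)|^2}{4C_0}\geqs\sum_i\ell_i\delta_i\lambda^0_i+\frac{\kappa}{2C_0}.
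\]
The margin does not depend on $(\ell,h)$, so $\lambda^0$ is an interior point.

ii) Let $b^0_i=\eta$. By \eqref{eq:eta},
\[
dy^i_t=V^i_t\cdot(d\bW_t+\eta\,dt)-\frac{\delta_i}2|b_i(V_t)-\eta|^2dt .
\]
The $\bQ^\eta$-expectation of $y^i_t$ starts at zero, is non-increasing and tends to zero. Hence $b_i(V_t)=\eta$ almost everywhere. So $y^i$ is a $\bQ^\eta$-martingale that tends uniformly to zero, which forces $y^i=0$ and $V^i=0$. Now \eqref{eq:pb} gives $\sum_jL_{ij}(p^j_t-p^0_j)e_j=0$, and therefore $p=p^0$.

For every $j$, \eqref{eq:expansion} then shows that $y^j$ has drift $V^j\cdot(b^0_j-V^j/(2\delta_j))$. As in Example \ref{ex:single}, Girsanov's theorem gives $y^j=0$.
\end{proof}

\subsection{Periodic Markovian equilibria}

The equilibria above depend on the history of the market. The next ones depend only on time and current prices. Note that $k\cdot\bW_t$ is an affine function of $t$ and the log-prices when $k\in\spn\{e_j\}$.

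\begin{theorem}[Cycles]\label{th:periodic}
Let $n\geqs3$. For Lebesgue-almost all parameters satisfying Assumption \ref{ass:n}, there is a unit vector $k\in\spn\{e_j\}$ with the following property. For every $\varepsilon>0$ there is a regular forward Nash equilibrium with
\[
Y_t=\delta\lambda t+\varphi(k\cdot\bW_t+ct),
\]
where $c\in\bR$, the map $\varphi:\bR\to\bR^n$ is smooth and periodic, and $|\lambda-\lambda^0|+\|\varphi\|_{C^1}<\varepsilon$. Its strategy profile is a non-constant periodic function of $k\cdot\bW_t+ct$.
\end{theorem}

We use $x_j=k\cdot e_j$ as coordinates on $\spn\{e_j\}$. For $v\in\bR^n$ put $F(v)=f\big((v_ik)_i\big)$. By \eqref{eq:expansion}, the differential of $F$ at $0$ is
\begin{equation}\label{eq:A}
A(x)=\diag(b^0_i\cdot k)+\big(L_{ij}(s_j-b^0_i\cdot e_j)\big)_{ij}\,M^{-1}\diag(x_j).
\end{equation}
This matrix is linear in $x$. The following lemma is proved in Appendix \ref{sec:appendix}.

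\begin{lemma}\label{le:complex}
Let $n\geqs3$. For almost all parameters there is $x$ such that $A(x)$ has exactly two non-real eigenvalues, counted with multiplicity.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:periodic}]
Take $x$ from Lemma \ref{le:complex}, scaled so that $|k|=1$. Write the non-real eigenvalues of $A=A(x)$ as $c_0\pm\mathrm i\omega_0/2$ with $\omega_0>0$. Let $a$ be an eigenvector for the plus sign. By It\^o's formula and Proposition \ref{pr:system}, we need
\begin{equation}\label{eq:wave}
\tfrac12\varphi''+c\varphi'=F(\varphi')-\delta\lambda,\qquad\varphi(0)=0 .
\end{equation}
Let $\mathcal C^m$ be the space of $2\pi$-periodic $C^m$ maps $u:\bR\to\bR^n$ whose mean $\langle u\rangle$ is zero. Define $\Psi:\mathcal C^1\times\bR^2\to\mathcal C^0$ by
\[
\Psi(u,\omega,c)=\tfrac12\omega u'+cu-F(u)+\langle F(u)\rangle .
\]
A zero of $\Psi$ with $\omega>0$ gives a smooth periodic solution $\varphi(z)=\int_0^zu(\omega r)\,dr$ of \eqref{eq:wave}, with $\delta\lambda=\langle F(u)\rangle$.

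The linearization in $u$ at $(0,\omega_0,c_0)$ is $\mathcal L=\frac12\omega_0\partial_z+c_0-A$. It is Fredholm of index zero. On the Fourier mode $m\neq0$ it acts as $c_0+\mathrm im\omega_0/2-A$, which is singular only for $m=\pm1$. Its kernel is thus spanned by $u_0(z)=\operatorname{Re}(ae^{\mathrm iz})$ and $u_0'$. The eigenvalues $c_0\pm\mathrm i\omega_0/2$ are simple, so the range of $\mathcal L$ is a complement of its kernel.

Put $u=\epsilon(u_0+w)$, with $w\in\mathcal C^1$ in that range. The map $\epsilon^{-1}\Psi$ is polynomial in $(\epsilon,w,\omega,c)$ and vanishes at $(0,0,\omega_0,c_0)$. Its derivative there in the last three variables is the isomorphism
\[
(\dot w,\dot\omega,\dot c)\mapsto\mathcal L\dot w+\tfrac12\dot\omega\,u_0'+\dot c\,u_0 .
\]
The implicit function theorem gives zeros of $\Psi$ with $u=\epsilon u_0+O(\epsilon^2)$ and $\omega=\omega_0+O(\epsilon)$.

The strategy profile is $p^0+M^{-1}\diag(x_j)\,\varphi'$. We have $\diag(x_j)\,a\neq0$, for otherwise \eqref{eq:A} would give a real diagonal matrix a non-real eigenvalue. So the profile is not constant when $\epsilon\neq0$ is small.
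\end{proof}

\subsection{The classical game with large horizons}

Let $\xi\in\bR^n$ be a bounded $\cF_T$-measurable endowment. In the game $\cG(T,\xi)$, manager $i$ maximizes $\bE[-\exp\{-(\widehat X^i_T+\xi^i)/\delta_i\}]$ over $\cA$. For $\xi=0$ this is the CARA game of \cite{LZ}, with the average taken over the other managers. The \emph{payoff} $v\in\bR^n$ of a Nash equilibrium is defined by
\[
\bE\Big[\exp\Big\{-\frac{\widehat X^i_T-\widehat X^i_0+\xi^i}{\delta_i}\Big\}\Big]=e^{-v_iT}.
\]
Thus $\delta_iv_i$ is the gain in certainty equivalent per unit of time. Let $\cV(T,\varepsilon)$ be the set of payoffs of Nash equilibria with bounded strategies, over all $\xi$ with $|\xi|\leqs\varepsilon$ a.s. The bound on the strategies may depend on the equilibrium.

\begin{theorem}\label{th:classical}
Let Assumption \ref{ass:n} and \eqref{eq:costly} hold, and let $\kappa$ be as in Lemma \ref{le:stab}.
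\begin{enumerate}[i)]
\item For every $T$, the profile $p^0$ is the only Nash equilibrium of $\cG(T,0)$ with bounded strategies. Its payoff is $\lambda^0$.
\item Let $\varepsilon_T\in(0,1]$ satisfy $T^{-1}\log(1/\varepsilon_T)\to\gamma\in[0,\kappa)$. As $T\to\infty$, every cluster point of the sets $\cV(T,\varepsilon_T)$ lies in $K$. Every point of
\[
\lambda^0+\Big(1-\frac\gamma\kappa\Big)(K-\lambda^0)
\]
is a limit of points $v_T\in\cV(T,\varepsilon_T)$. In particular, if $\gamma=0$, these sets converge to $K$ in the sense of Kuratowski.
\end{enumerate}
\end{theorem}

\begin{remark}
An equilibrium of $\cG(T,\xi)$ with $|\xi|\leqs\varepsilon$ is an approximate equilibrium of $\cG(T,0)$, in which no deviation gains more than $2\varepsilon$ in certainty equivalent. So there are profiles from which a deviation gains an exponentially small amount, and which give every manager a gain of order $T$ over the constant equilibrium.
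\end{remark}

\begin{proof}
\emph{Step 1. From the system to an equilibrium.} Let $(Y,V)$ solve \eqref{eq:Y} on $[0,T]$, with $V$ bounded, $Y_T=-\xi$ and $Y_0$ arbitrary. Put $p_t=p(V_t)$ and $D=\exp\{-(\widehat X^i-Y^i)/\delta_i\}$. Then $dD=-D\,b_i(V)\cdot d\bW$, so $D$ is a square-integrable martingale. For $q\in\cA$ let $\Delta=\int_0^Tq_t(s_i\,dt+e_i\cdot d\bW_t)$. By the It\^o isometry,
\begin{equation}\label{eq:foc}
\bE[D_T\Delta]=\bE\int_0^TD_t\,q_t\,(s_i-b_i\cdot e_i)\,dt,
\end{equation}
which is zero. Since $e^{-z}\geqs1-z$, we get $\bE[D_Te^{-\Delta/\delta_i}]\geqs\bE[D_T]$. So $p$ is a Nash equilibrium, and its payoff satisfies $\delta vT=-Y_0$.

\emph{Step 2. From an equilibrium to the system.} Let $p$ be a Nash equilibrium with bounded strategies. The positive martingale $D_t=\bE_t[\exp\{-(\widehat X^i_T+\xi^i)/\delta_i\}]$ has moments of all orders. Write $dD=-D\,b_i\cdot d\bW$. For bounded $q$, optimality gives $\bE[D_T\Delta]=0$. By \eqref{eq:foc}, $b_i\cdot e_i=s_i$ almost everywhere.

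Put $Y^i=\widehat X^i+\delta_i\log D$. By It\^o's formula, $Y$ solves \eqref{eq:Y} with $V$ given by \eqref{eq:pb}. We have $Y_T=-\xi$ and $\delta vT=-Y_0$. For $t\leqs t'\leqs T$,
\begin{equation}\label{eq:dpp}
Y^i_t=\delta_i\log\bE_t\Big[\exp\Big\{\frac{Y^i_{t'}-(\widehat X^i_{t'}-\widehat X^i_t)}{\delta_i}\Big\}\Big].
\end{equation}
Since $p$ and $\xi$ are bounded, so is $Y$. Hence $\sup_t|\log D_t|$ is integrable, and localization gives $\bE\int_0^T|b_i|^2dt<\infty$. So $V$ is square-integrable.

\emph{Step 3. Proof of i).} Step 1 with $V=0$ shows that $p^0$ is an equilibrium with payoff $\lambda^0$. For any equilibrium with bounded strategies put $y_t=Y_t+\delta\lambda^0(T-t)$. Suppose that $y_{t'}=0$, as is the case for $t'=T$. Then \eqref{eq:dpp} gives $|y_t|\leqs C(t'-t)$, with $C$ independent of $t'$. It\^o's formula gives
\[
\bE|y_t|^2+\bE\int_t^{t'}|V|^2dr\leqs C'\,\bE\int_t^{t'}|y|\,\big(|V|+|V|^2\big)\,dr .
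\]
If $t'-t\leqs1/(2CC')$, the quadratic term is absorbed by the left side. Young's and Gronwall's inequalities then give $y=0$ on $[t,t']$. After finitely many steps we obtain $y=0$ and $V=0$ on $[0,T]$.

\emph{Step 4. Proof of ii).} By Step 2 and \eqref{eq:upper}, any $v\in\cV(T,\varepsilon)$ satisfies $\big(v_i-\varepsilon/(\delta_iT)\big)_i\in K$. So cluster points lie in $K$.

Conversely, let $\lambda$ be an interior point of $K$, and take $R$ from the proof of Theorem \ref{th:rates}. Define $S$ by
\[
(R+1)\,e^{2C_0(R+1)}e^{-\kappa S}=\varepsilon_T .
\]
Then $S/T\to\gamma/\kappa<1$. For large $T$, run the process $y$ of Theorem \ref{th:rates} on $[0,T-S]$, and continue it by Lemma \ref{le:stab} on $[T-S,T]$. This gives $|y_T|\leqs\varepsilon_T$. The process
\[
Y_t=y_t-\delta\lambda\,(T-S-t)^+-\delta\lambda^0\min\{S,T-t\}
\]
solves \eqref{eq:Y} with a bounded volatility, and $Y_T=y_T$. Step 1 with $\xi=-y_T$ yields the payoff $(1-S/T)\lambda+(S/T)\lambda^0$. This converges to $\lambda^0+(1-\gamma/\kappa)(\lambda-\lambda^0)$. The set of limits is closed, so the claim extends to every $\lambda\in K$.
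\end{proof}

\section{The mean field game}
\label{sec:mfg}

\subsection{The generic agent and the equilibrium}

We follow \cite{LZ,dRP}. The generic agent has a type $\zeta=(X_0,\delta,\theta,\mu,\nu,\sigma)$ with law $m$, independent of the planar Brownian motion $\bW=(B,W)$. The filtration is generated by $\zeta$ and $\bW$. Put
\[
s=\frac{\mu}{\sqrt{\nu^2+\sigma^2}},\qquad\rho=\frac{\sigma}{\sqrt{\nu^2+\sigma^2}},\qquad e=\big(\rho,\sqrt{1-\rho^2}\big).
\]

\begin{assumption}[Bounded, subcritical types]\label{ass:mf}
We have $\mu,\delta>0$, $\sigma,\nu\geqs0$, $\sigma+\nu>0$, $\theta\in[0,1]$ and $X_0\in L^2$. The variables $s$, $\delta$ and $1/\delta$ are bounded, and $\psi:=\bE[\theta\rho^2]<1$.
\end{assumption}

The condition $\psi<1$ is the one under which the constant equilibrium exists \cite{dRP}.

For a process $Z$ write $\overline Z_t=\bE[Z_t|\cF^B_t]$. Wealth solves $dX=p\,(s\,dt+e\cdot d\bW)$, so $d\overline X=\overline{sp}\,dt+\overline{\rho p}\,dB$. Let $U$ be a field of the form \eqref{eq:U} and let $p$ be admissible. They form an \emph{MF-forward equilibrium} if $U(X_t-\theta\overline X_t,t)$ is a local martingale, and is a local supermartingale when the agent changes her strategy while $\overline X$ is kept fixed.

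The proof of Proposition \ref{pr:system} shows that this is equivalent to
\[
\delta b=p\,e-\theta\,\overline{\rho p}\,(1,0)-V,\qquad b\cdot e=s,\qquad g=sp-\theta\,\overline{sp}-\frac\delta2|b|^2 .
\]
The first two relations give $p=\delta s+\theta\rho\,\overline{\rho p}+e\cdot V$. For $V=0$ we recover the constant equilibrium of \cite{dRP}, with
\[
p^0=\delta s+\theta\rho\,\frac{\bE[\delta\rho s]}{1-\psi}>0 .
\]
Denote its other data by $b^0=(\alpha,\beta)$ and $g=\delta\lambda^0$. These are bounded functions of $\zeta$, and
\begin{equation}\label{eq:sign}
s-\alpha\rho=\beta\sqrt{1-\rho^2}=(1-\rho^2)\,p^0/\delta\geqs0 .
\end{equation}
Regularity and the notions of Definition \ref{def:rate} carry over unchanged.

\subsection{Uniqueness}

\begin{theorem}\label{th:mfg}
Let Assumption \ref{ass:mf} hold.
\begin{enumerate}[i)]
\item Every regular MF-forward equilibrium that is asymptotic to the constant equilibrium coincides with it.
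\item Suppose that $\sigma=0$ and that $s,\delta,\theta$ are deterministic. If a regular MF-forward equilibrium has rate $\lambda\in\bR$, then $\lambda\leqs\lambda^0=\frac12s^2(1-2\theta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part i) is the opposite of Theorem \ref{th:dichotomy} i). Part ii) should be compared with Example \ref{ex:sym}. For $0<\theta<1$, the supremum of the common rates in the $n$-player game exceeds the best mean-field rate by $\theta s^2/2$, for every $n$. The convergence of the constant equilibria observed in \cite{dRP} therefore does not extend to the sets of equilibrium rates.
\end{remark}

\begin{proof}
\emph{Step 0. The equation for the deviation.} Let $y_t=Y_t-\delta\lambda^0t$ and
\[
q=p-p^0=e\cdot V+\frac{\theta\rho}{1-\psi}\,\overline{\rho\,e\cdot V},\qquad
\cR V=\theta\big(\overline{sq}-\alpha\,\overline{\rho q}\big),\qquad
\chi=\frac\delta2|b-b^0|^2 .
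\]
Expanding $g$ as in \eqref{eq:expansion}, we find
\begin{equation}\label{eq:mfy}
dy=V\cdot(d\bW+b^0dt)-(\cR V+\chi)\,dt .
\end{equation}
The map $\cR$ is linear, and $\cR V$ is adapted to the filtration of $(\zeta,B)$. We have $|\cR V|\leqs C\overline{|V|}$ and $0\leqs\chi\leqs C(|V|+\overline{|V|})^2$. Let $\bQ$ be the measure, defined on each $\cF_T$, under which $\bW_t+b^0t$ is a Brownian motion.

We first prove ii). Here $b^0=(0,s)$, and $q$ is the second coordinate of $V$. Put $a=s\,\bE\int_0^Tq_t\,dt$. By \eqref{eq:mfy}, $\bE[y_T]\leqs(1-\theta)a$. Since $B$ has the same law under $\bQ$ as under $\bP$, we also have $\bE^\bQ[y_T]\leqs-\theta a$. Hence $\theta\,\bE[y_T]+(1-\theta)\bE^\bQ[y_T]\leqs0$. As $y_T\geqs\delta(\lambda-\lambda^0)T-C$ for all $T$, part ii) follows. The remaining steps prove i).

\emph{Step 1. The linearized common-noise dynamics have real spectrum.} Let $H=L^2(m)$. A process $v$ adapted to $(\zeta,B)$ can be viewed as an $H$-valued process adapted to $B$. The bar is then integration against $m$. Thus $\alpha v-\cR(v,0)=\sA v$ for a bounded operator $\sA$ on $H$. For $v\in H$ put $Z=v+\theta\,\bE[\rho^2v]/(1-\psi)$, so that $q=\rho Z$. Then
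\[
v=Z-\theta\,\bE[\rho^2Z],\qquad\sA v=\alpha Z-\theta\,\bE[s\rho Z].
\]
The operator $\sA$ is a finite-rank perturbation of multiplication by $\alpha$. Any non-real point $z$ of its spectrum is therefore an eigenvalue. The equation $\sA v=zv$ reads $(\alpha-z)Z=\theta c$, where $c=\bE[(s-z\rho)\rho Z]$. If $v\neq0$, then $c\neq0$, and so
\[
1=\bE\Big[\frac{\theta\rho\,(s-z\rho)}{\alpha-z}\Big]=\psi+\bE\Big[\frac{\theta\rho\,(s-\alpha\rho)}{\alpha-z}\Big].
\]
By \eqref{eq:sign}, the last numerator is non-negative. Taking imaginary parts shows that it vanishes a.s. This gives $\psi=1$, a contradiction. So the spectrum of $\sA$ is real.

For $r\geqs t$ define the operator
\[
\Gamma_{t,r}=\exp\big\{-\sA(B_r-B_t)-\tfrac12\sA^2(r-t)\big\}.
\]
For complex $z$ we have $\bE|\exp\{-zB_r-z^2r/2\}|=\exp\{(\operatorname{Im}z)^2r/2\}$. Let $\kappa$ be the decay rate of $y$. Cauchy's formula on a contour around the spectrum inside $\{(\operatorname{Im}z)^2\leqs\kappa\}$ gives
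\begin{equation}\label{eq:Gamma}
\bE\|\Gamma_{t,r}\|\leqs Ce^{\kappa(r-t)/2}.
\end{equation}

\emph{Step 2. Estimates on unit intervals.} Fix $t_0$ and put $w_t=e^{-\kappa(t-t_0)}$. Let $\epsilon$ be the least number with $|y_t|\leqs\epsilon w_t$ for all $t\geqs t_0$, a.s. By assumption $\epsilon\to0$ as $t_0\to\infty$. From now on $t\geqs t_0$, and constants do not depend on $t_0$. Put
\[
I_t(Z)=\Big\|\bE_t\int_t^{t+1}|Z_r|^2dr\Big\|_\infty^{1/2}.
\]
Jensen's inequality gives $I_t(\overline{|Z|})\leqs I_t(Z)$. Suppose that $I_t(Z)\leqs a\,w_t$ for all $t\geqs t_0$. Then
\[
\bE_t\Big(\int_t^{t+1}|Z_r|^2dr\Big)^2=2\,\bE_t\int_t^{t+1}|Z_r|^2\,\bE_r\Big[\int_r^{t+1}|Z_u|^2du\Big]dr\leqs2a^4w_t^4 .
\]
Since $b^0$ is bounded, the Cauchy--Schwarz inequality gives, for such $Z$,
\begin{equation}\label{eq:change}
\bE^\bQ_t\int_t^{t+1}|Z_r|^2dr\leqs Ca^2w_t^2 .
\end{equation}
It\^o's formula for $y^2$ on $[t,t+1]$ gives
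\[
I_t(V)^2\leqs\epsilon^2w_t^2+C\epsilon w_t\big(I_t(V)+I_t(V)^2\big).
\]
The left side is finite because $V$ is bounded. For large $t_0$ we conclude that $I_t(V)\leqs C\epsilon w_t$.

\emph{Step 3. Removing the idiosyncratic noise.} Since $y$ tends uniformly to zero, \eqref{eq:mfy} gives $y=y'+y''$, where
\begin{equation}\label{eq:split}
y'_t=\int_t^\infty\bE^\bQ_t[\chi_r]\,dr,\qquad y''_t=\int_t^\infty\bE^\bQ_t[\cR V_r]\,dr .
\end{equation}
Both integrals converge by \eqref{eq:change}, and $|y'_t|\leqs C\epsilon^2w_t^2$. By martingale representation, $dy'=V'\cdot(d\bW+b^0dt)-\chi\,dt$ for some $V'$. It\^o's formula for $(y')^2$, after localization, gives $I_t(V')\leqs C\epsilon^2w_t$.

Under $\bQ$ the drift of $B$ is $-\alpha$, a function of $\zeta$. Hence $y''$ is adapted to $(\zeta,B)$. It follows that $V=V'+(v,0)$ with $v$ adapted to $(\zeta,B)$. As an equation in $H$,
\[
dy''=v\,dB+(\sA v-\cR V')\,dt .
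\]

\emph{Step 4. A quadratic inequality.} We have $d_r\Gamma_{t,r}=-\Gamma_{t,r}\sA\,dB_r$, so the product rule gives
\[
d_r(\Gamma_{t,r}y''_r)=\Gamma_{t,r}(v_r-\sA y''_r)\,dB_r-\Gamma_{t,r}\cR V'_r\,dr .
\]
The stochastic integral is a martingale, because $v$ is square-integrable and the supremum of $\|\Gamma_{t,r}\|$ over a bounded interval has all moments. By \eqref{eq:Gamma} and the decay of $y''$, the terminal term vanishes as $r\to\infty$. Therefore
\[
y''_t=\bE_t\int_t^\infty\Gamma_{t,r}\,\cR V'_r\,dr .
\]
On $[t+j,t+j+1]$ write $\Gamma_{t,r}=\Gamma_{t,t+j}\Gamma_{t+j,r}$ and apply Cauchy--Schwarz conditionally on $\cF_{t+j}$. With \eqref{eq:Gamma}, this gives
\[
|y''_t|_H\leqs C\sum_{j\geqs0}e^{\kappa j/2}I_{t+j}(V')\leqs C\epsilon^2w_t .
\]
It\^o's formula for $|y''|_H^2$ now gives $I_t(|v|_H)\leqs C\epsilon^2w_t$. Since $|\cR V|\leqs C(|v|_H+\overline{|V'|})$, we obtain $I_t(\cR V)\leqs C\epsilon^2w_t$. By \eqref{eq:change} and \eqref{eq:split}, $|y''_t|\leqs C\epsilon^2w_t$ a.s.

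Together with the bound on $y'$, this proves $\epsilon\leqs C\epsilon^2$. Hence $\epsilon=0$ when $t_0$ is large.

\emph{Step 5. Back to time zero.} Since $V$ is bounded, the drift of $y$ is at most $C(|V|+\overline{|V|})$ in absolute value. As $y_{t_0}=0$, It\^o's formula and Young's inequality give, for $t\leqs t_0$,
\[
\bE[y_t^2]+\frac12\,\bE\int_t^{t_0}|V_r|^2dr\leqs C\int_t^{t_0}\bE[y_r^2]\,dr .
\]
Gronwall's inequality yields $y=0$ and $V=0$.
\end{proof}

\section{Outlook and open questions}
\label{sec:outlook}

For finitely many specialized CARA managers, long-run preferences do not determine the equilibrium when \eqref{eq:costly} holds. Each manager can pass value to the others through her own stock. In the mean-field game the benchmark is driven by the common noise alone, and the sign condition \eqref{eq:sign} prevents exponential amplification.

Several questions remain. We have not decided which boundary points of $K$ are rates. The constant $\kappa$ of Lemma \ref{le:stab} need not be optimal. Theorem \ref{th:mfg} suggests that the optimal one tends to zero as $n\to\infty$, and its order would indicate the horizons over which the mean-field approximation is robust. We have not determined the set of rates of the MFG with common noise. If the loadings $\sigma$ may take both signs, the spectral argument for Theorem \ref{th:mfg} fails, and the MFG might then have cycles of its own. Finally, one can ask for the analogue of $K$ in the CRRA games of \cite{AGZ,dRP2,BMZ}.

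\appendix
\section{Supplementary calculations}
\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{le:complex}]
By \eqref{eq:A}, the off-diagonal entries in column $j$ of $A(x)$ are multiples of $x_j$. Set $x_j=0$ for $j\geqs4$. The eigenvalues of $A(x)$ are then the real numbers $A_{jj}(x)$, $j\geqs4$, and the eigenvalues of the upper left $3\times3$ block. From now on $A(x)$ denotes this block, with $x\in\bR^3$. It suffices to show that it has a non-real eigenvalue for some $x$. Suppose that all its eigenvalues are real for all $x$. We show that the parameters then lie in a null set.

\emph{Step 1. Two eigenvalues must cross.} On the plane $x_i=0$, the entry $A_{ii}(x)$ is an eigenvalue. Suppose that it is simple at every non-zero point of this plane. The punctured plane is connected, so its position among the three ordered eigenvalues is constant. Since $A(-x)=-A(x)$, it must be the middle one.

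This cannot hold for both $i=1$ and $i=2$. Indeed, at $x=(0,0,1)$ the matrix is triangular, and $A_{11}=A_{22}$ would be a multiple eigenvalue. After exchanging the first two managers if necessary, there is $x^*\neq0$ with $x^*_1=0$ such that $c^*=A_{11}(x^*)$ is a multiple eigenvalue.

\emph{Step 2. An algebraic condition.} Expansion along the first column gives
\[
P(c,x):=\det(A(x)-c)=(A_{11}(x)-c)\,P_1(c,x)+x_1P_2(c,x),
\]
where $P_1$ is the lower right $2\times2$ minor and $P_2$ is a quadratic form. By Step 1, $P_1(c^*,x^*)=0$. Hence $\partial_{x_1}P(c^*,x^*)=P_2(c^*,x^*)$.

Suppose that this number is not zero, and fix $x_2=x^*_2$ and $x_3=x^*_3$. Near $(c^*,x^*)$ the equation $P=0$ then reads $x_1=\phi(c)$, where $\phi$ is real-analytic and has a zero of order two or three at $c^*$. For small real $x_1$ of a suitable sign, this equation has a non-real solution $c$. That contradicts our hypothesis.

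So the two binary quadratic forms in $(x_2,x_3)$ obtained from $P_1$ and $P_2$ by setting $x_1=0$ and $c=A_{11}(x)$ have a common non-trivial zero. Their resultant vanishes.

\emph{Step 3. The resultant is not identically zero.} It is continuous on the parameter set and real-analytic on its interior, which is connected, dense and of full measure. It therefore suffices to find one point where it does not vanish.

Take $\sigma_j=0$ and $s_j=\delta_j=1$ for all $j$, with $\theta_1,\theta_2,\theta_3$ distinct. Put $\vartheta_i=\theta_i/(n-1)$ and $a_i=\vartheta_i(1+\vartheta_i)$. Then $M=I$ and
\[
A_{ii}=x_i-\vartheta_i\sum_{j\neq i}x_j,\qquad A_{ij}=-a_ix_j\quad(j\neq i).
\]
On $x_1=0$ the differences $z_j=A_{jj}-A_{11}$ are
\[
z_2=(1+\vartheta_1)x_2+(\vartheta_1-\vartheta_2)x_3,\qquad z_3=(1+\vartheta_1)x_3+(\vartheta_1-\vartheta_3)x_2 ,
\]
and the two forms are
\[
z_2z_3-a_2a_3x_2x_3\qquad\text{and}\qquad-a_1\big(a_2x_2z_3+a_3x_3z_2+2a_2a_3x_2x_3\big).
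\]
Let $(x_2,x_3)\neq0$ be a common complex zero. If $x_2=0$, the second form gives $z_2=0$, so $\vartheta_1=\vartheta_2$, which is excluded. Likewise $x_3\neq0$. The ratios $z_2/(a_2x_2)$ and $z_3/(a_3x_3)$ have product $1$ and sum $-2$, so both equal $-1$. This means
\[
(1+\vartheta_1+a_2)\,x_2=(\vartheta_2-\vartheta_1)\,x_3,\qquad(1+\vartheta_1+a_3)\,x_3=(\vartheta_3-\vartheta_1)\,x_2 .
\]
Since $|\vartheta_j-\vartheta_1|<1$, we get $|x_2|<|x_3|<|x_2|$, which is impossible. The resultant is therefore non-zero at this point, and its zero set is a null set. The same holds with the first two managers exchanged, and the lemma follows.
\end{proof}

\end{document}
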